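\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remar}{Remark}[section]

\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Kbar}{\overline{K^{+}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Optimality of Band Control\\
for Mutual Proportional Reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mutual insurer manages a Brownian reserve with positive drift through
calls, refunds and proportional reinsurance. Reinsurance scales the drift
and the volatility by the same factor. Calls and refunds carry positive
fixed costs, and a unit called costs more than a unit refunded earns.
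Liu, Taksar and Yuan showed that the expected discounted cost is minimized
by a band policy $(0,A,B,b)$ with a feedback retention rate, and that calls
are dropped when their fixed cost exceeds a finite threshold. We give a
short, self-contained proof of this theorem for their full range of
parameters. It solves no auxiliary control problem and treats both sides of
the threshold together. One averaging step replaces localization,
generalized It\^o calculus and transversality estimates for arbitrary
controls.

The proof also shows that, above the threshold, the optimally controlled
reserve never reaches zero from a positive starting point. As a result,
forbidding ruin, understood as a strictly negative reserve, does not change
the value function. This answers a question raised by the same authors.
\end{abstract}

\section{Introduction}

A mutual insurer can move its reserve in both directions, by calling
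contributions from its members and by refunding money to them. Fixed
transaction costs make these moves impulse controls. Between them, the
insurer can cede a varying share of its business to a reinsurer, which is a
classical control. The question is how to combine the two.

Without reinsurance, two-sided impulse control leads to the band policies of
Constantinides and Richard \cite{CR} and Harrison \emph{et al.} \cite{HST};
see Dai and Yao \cite{DY} for a detailed account and Paulsen \cite{Pa} for
dividends and reinvestment. H{\o}jgaard and Taksar \cite{HT} combined
proportional reinsurance with dividends, and Cadenillas \emph{et al.}
\cite{CCTZ} added a fixed cost for each dividend. L{\o}kka and Zervos
\cite{LZ} settled the choice between refinancing and ruin, under proportional
costs, by means of two auxiliary problems. Related models with reinsurance,
financing and fixed costs appear in Peng \emph{et al.} \cite{PCG}, Guan and
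Liang \cite{GL} and Yao \emph{et al.} \cite{YYW}. Recent variants of
\cite{CCTZ}, solved by matching local solutions case by case, are due to Wang
\emph{et al.} \cite{WXY} and Kelbert \emph{et al.} \cite{KMM}.

Our subject is the theorem of Liu, Taksar and Yuan \cite{LTY}. In their
model a retention rate $u\in[0,1]$ gives the reserve drift $u\mu$ and
volatility $u\sigma$, where $\mu,\sigma>0$. Calls and refunds have fixed
costs $K^{+},K^{-}>0$, and the unit cost of a call exceeds the unit gain from
a refund. The theorem provides a threshold $\Kbar$ and levels $0<A<B<b$. It
is optimal to use a retention rate that is affine in the reserve and capped
at one, to refund down to $B$ on reaching $b$, and, if $K^{+}\le\Kbar$, to
call up to $A$ on reaching $0$. If $K^{+}>\Kbar$, no call is made. The proof
in \cite{LTY} first solves the problem without calls, referring to
\cite{CCTZ} for optimality. It then checks the quasi-variational
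inequalities (QVI) in two cases. Its verification step uses a localization at
zero, together with domination and transversality estimates for which it
again refers to \cite{CCTZ}.

We prove the whole theorem from the basic facts of It\^o calculus. There are
three savings.
\begin{enumerate}
\item One formula for a logarithmic derivative, \eqref{logder}, gives both
the shape of the solution of the Hamilton--Jacobi--Bellman (HJB) equation and
the best retention rate. There is no system of matching constants to solve.
\item The impulse inequality follows, for all $K^{+}$ at once, from bounding
an integral by the integral of its positive part. The solution of the problem
without calls is then a consequence of the theorem and is not used in its
proof.
\item The two inequalities of the QVI survive averaging over translates.
Averaging removes both the singularity at $0$ and the jump of the second
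derivative at $b$. The inequalities themselves then force the average to be
nonpositive and Lipschitz, so the ordinary It\^o formula gives the lower bound
without any growth or transversality condition.
\end{enumerate}

Several ingredients are borrowed. The power and exponential solution of the
HJB equation, with its linear feedback, goes back to \cite{HT}. Fixing its
scale by equating an area with $K^{-}$ is the method of \cite{CCTZ}, and
translating it to account for calls is the idea of \cite{LTY}. Lower bounds
from It\^o's formula are used in \cite{HST,DY}. Smoothing by convolution and
discarding a terminal term of known sign are standard devices in verification
arguments (e.g., Azcue and Muler \cite{AM}). Our contribution is the shorter
route through these ingredients.

Section 2 describes the model and the QVI. Section 3 constructs a solution of
the QVI, and Section 4 proves optimality, in Theorem \ref{main}. Section 5
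draws the consequence for the problem in which ruin is forbidden.

\section{The Model}

\subsection{Admissible Controls}

Fix $\mu,\sigma,r>0$. Let $W$ be a Brownian motion with respect to a
filtration $(\mathcal F_t)$ satisfying the usual conditions. A control $U$
consists of a predictable process $u(t)\in[0,1]$, stopping times
$\tau_i\in[0,\infty]$, $i\ge1$, which increase strictly as long as they are
finite, and real $\mathcal F_{\tau_i}$-measurable impulses $\xi_i$. Indices
with $\tau_i=\infty$ are omitted from all sums and conditions. The reserve
starts from $X(0-)=x\ge0$ and follows
\[
X(t)=x+\int_0^t u(s)\,\bigl(\mu\,ds+\sigma\,dW_s\bigr)
+\sum_{\tau_i\le t}\xi_i .
\]
Ruin occurs at $\tau=\inf\{t:X(t)<0\}$. The control is \emph{admissible} if
$X(\tau_i)\ge0$ whenever $\tau_i\le\tau$, and
\begin{equation}\label{adm}
E\sum_{\tau_i\le\tau}e^{-r\tau_i}|\xi_i|<\infty .
\end{equation}
We shall follow the reserve only up to the bounded stopping times
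\[
T_n=n\wedge\tau_n\wedge\tau .
\]
Under an admissible control, $X$ has at most $n$ jumps on $[0,T_n]$ and is
nonnegative there.

\subsection{Costs and the Value Function}

Let $K^{+},K^{-}>0$ and $0<c^{-}<c^{+}$. (In \cite{LTY}, $0<c^{-}<1<c^{+}$.)
An impulse $\xi$ costs
\[
g(\xi)=K^{+}+c^{+}\xi\quad(\xi>0),\qquad
g(\xi)=K^{-}+c^{-}\xi\quad(\xi<0),\qquad g(0)=0 .
\]
The cost of a control and the value function are
\[
C(x;U)=E\sum_{\tau_i\le\tau}e^{-r\tau_i}g(\xi_i),\qquad
V(x)=\inf_{U\text{ admissible}}C(x;U).
\]
For admissible $U$, monotone convergence applies to the fixed costs and, by
\eqref{adm}, dominated convergence applies to the proportional ones. Hence
\begin{equation}\label{Cn}
C_n(x;U):=E\sum_{\tau_i\le T_n}e^{-r\tau_i}g(\xi_i)
\;\longrightarrow\;C(x;U)\in(-\infty,\infty]
\qquad(n\to\infty).
\end{equation}

\subsection{The Quasi-Variational Inequalities}

Write
\[
\LL^uF=\tfrac12\sigma^2u^2F''+\mu uF',\qquad
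\MM F(x)=\inf_{z\ge0,\;z\ne x}\bigl[g(z-x)+F(z)\bigr].
\]

\begin{defin}
A function $F$ is \emph{regular} if it is continuous on $[0,\infty)$ and has
a locally absolutely continuous derivative on $(0,\infty)$. A regular
function \emph{solves the QVI} if
\begin{align}
&\LL^uF\ge rF &&\text{a.e., for every }u\in[0,1],\label{Q1}\\
&F(x)\le g(z-x)+F(z) &&\text{for all }x,z\ge0,\label{Q2}\\
&(\MM F-F)\min_{u\in[0,1]}(\LL^uF-rF)=0 &&\text{a.e.}\label{Q3}
\end{align}
\end{defin}

\section{A Solution of the QVI}

\subsection{The HJB Equation}

Put
\[
\kappa=\frac{\mu}{\sigma^2},\qquad
\delta=\sqrt{\kappa^2+\frac{2r}{\sigma^2}},\qquad
y_0=\frac{\kappa}{\delta^2},\qquad
\gamma=1-\kappa y_0=\frac{2ry_0}{\mu}\in(0,1).
\]
Let $h(y)=\min(y/y_0,1)$, and define
\[
p(y)=\begin{cases}
(y/y_0)^{\gamma-1}, & 0<y\le y_0,\\[2pt]
e^{-\kappa(y-y_0)}\cosh\bigl(\delta(y-y_0)\bigr), & y\ge y_0,
\end{cases}
\qquad\quad
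\psi(y)=\int_0^y p(z)\,dz .
\]

\begin{prop}\label{hjb}
The function $p$ is positive and $C^1$ on $(0,\infty)$. It decreases strictly
from $\infty$ to a minimum and then increases strictly to $\infty$. For $y>0$
and $u\in[0,1]$,
\begin{equation}\label{psi}
\LL^u\psi(y)\le r\psi(y),\qquad\text{with equality when }u=h(y).
\end{equation}
\end{prop}

\begin{proof}
On both sides of $y_0$, differentiation gives
\begin{equation}\label{logder}
\frac{p'(y)}{p(y)}=-\frac{\kappa}{h(y)}+q(y),\qquad
q(y)=\delta\tanh\bigl(\delta(y-y_0)^{+}\bigr).
\end{equation}
This expression is continuous and increases strictly from $-\infty$ to
$\delta-\kappa>0$. Since also $p(0+)=\infty$, the claims about $p$ follow.

By \eqref{logder},
\[
\frac{\partial}{\partial u}\LL^u\psi=\sigma^2up'+\mu p
=\mu p\Bigl(1-\frac uh\Bigr)+\sigma^2upq .
\]
This is nonnegative for $u\le h$. It is negative for $h<u\le1$, because $q=0$
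wherever $h<1$. So $u=h$ maximizes $\LL^u\psi$.

On $(0,y_0]$ we have $\LL^h\psi=\frac12\mu hp$ and $\psi=y_0hp/\gamma$, whence
$\LL^h\psi=r\psi$. This equality persists beyond $y_0$, where $h=1$ and
$(\LL^1\psi-r\psi)'=\LL^1p-rp=0$, since $-\kappa\pm\delta$ are the roots of
$\frac12\sigma^2z^2+\mu z-r$.
\end{proof}

\subsection{The Bands and the Threshold}

We scale $\psi$ to fit $K^{-}$ and then translate it to fit $K^{+}$. Choose
$M>0$ with
\begin{equation}\label{M}
\int_0^\infty\bigl(c^{-}-Mp(y)\bigr)^{+}dy=K^{-}.
\end{equation}
There is exactly one such $M$. Indeed, the integral is finite because
$p(\infty)=\infty$, and it decreases continuously and strictly from $\infty$
to $0$ as $M$ runs from $0$ to $c^{-}/\min p$.

By the shape of $p$, the set $\{Mp<c^{-}\}$ is an interval $(\bar B,\bar b)$
with $0<\bar B<\bar b<\infty$ and $p'(\bar b)\ge0$. Also, $Mp(\bar A)=c^{+}$
at exactly one point $\bar A\in(0,\bar B)$. Set
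\[
w(y)=M\int_0^y p(z\wedge\bar b)\,dz .
\]
Thus $w=M\psi$ on $[0,\bar b]$ and $w'=c^{-}$ on $[\bar b,\infty)$, and
\begin{equation}\label{signs}
\{w'>c^{+}\}=(0,\bar A),\qquad \{w'<c^{-}\}=(\bar B,\bar b).
\end{equation}
Define the threshold $\Kbar\in(0,\infty)$ and the shift $S\in[0,\bar A)$ by
\begin{equation}\label{S}
\Kbar=\int_0^{\bar A}(w'-c^{+})\,dy,\qquad
\int_S^{\bar A}(w'-c^{+})\,dy=\min\bigl(K^{+},\Kbar\bigr).
\end{equation}
The integrand is positive and integrable, so $S$ exists and is unique, and
$S=0$ exactly when $K^{+}\ge\Kbar$. The candidate for $V$ and its levels are
\begin{equation}\label{f}
f(x)=-w(x+S),\qquad (A,B,b)=(\bar A-S,\ \bar B-S,\ \bar b-S).
\end{equation}
The function $f$ is regular, and $0<A<B<b$.

\begin{theor}\label{qvi}
The function $f$ solves the QVI. Moreover,
\begin{align}
\LL^{h(x+S)}f(x)&=rf(x) &&\text{for }0<x<b,\label{E1}\\
f(x)&=g(B-x)+f(B) &&\text{for }x\ge b,\label{E2}\\
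f(0)&=g(A)+f(A) &&\text{if }K^{+}\le\Kbar.\label{E3}
\end{align}
\end{theor}

\begin{proof}
On $(0,b)$, both \eqref{Q1} and \eqref{E1} restate \eqref{psi}. On
$(b,\infty)$, \eqref{Q1} holds because, for $y>\bar b$,
\[
\LL^uw(y)=\mu uc^{-}\le M\LL^u\psi(\bar b)\le rw(\bar b)\le rw(y).
\]
Next, \eqref{M}--\eqref{S} give, for $x,z\ge0$,
\begin{align*}
f(x)-f(z)-c^{+}(z-x)&=\int_{x+S}^{z+S}(w'-c^{+})\,dy
\le\min\bigl(K^{+},\Kbar\bigr) &&\text{if }z>x,\\
f(x)-f(z)-c^{-}(z-x)&=\int_{z+S}^{x+S}(c^{-}-w')\,dy
\le K^{-} &&\text{if }z<x.
\end{align*}
This proves \eqref{Q2}. The first bound is attained at $x=0$, $z=A$, which
gives \eqref{E3}. The second is attained at $x\ge b$, $z=B$, which gives
\eqref{E2}. Finally, \eqref{Q3} follows from \eqref{E1} and \eqref{E2}.
\end{proof}

\section{Verification and the Optimal Control}

Let $U$ be admissible, and let $\phi$ be $C^2$ on an open interval that
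contains the values and left limits of $X$ on $[0,T_n]$. Apply It\^o's formula
between the impulses and add the discounted costs to both sides:
\begin{equation}\label{ito}
\begin{aligned}
\sum_{\tau_i\le T_n}&e^{-r\tau_i}g(\xi_i)+e^{-rT_n}\phi(X(T_n))\\
={}&\phi(x)+\int_0^{T_n}e^{-rs}\sigma u(s)\phi'(X(s))\,dW_s\\
&+\int_0^{T_n}e^{-rs}\bigl(\LL^{u(s)}\phi-r\phi\bigr)(X(s))\,ds\\
&+\sum_{\tau_i\le T_n}e^{-r\tau_i}
\bigl[g(\xi_i)+\phi(X(\tau_i))-\phi(X(\tau_i-))\bigr].
\end{aligned}
\end{equation}

\begin{theor}\label{lower}
If a regular function $F$ satisfies \eqref{Q1} and \eqref{Q2}, then
$F(x)\le C(x;U)$ for every $x\ge0$ and every admissible $U$.
\end{theor}

\begin{proof}
For $\eps>0$ put
\[
\phi(x)=\frac1\eps\int_\eps^{2\eps}F(x+s)\,ds,
\qquad\text{so that}\qquad
\phi'(x)=\frac{F(x+2\eps)-F(x+\eps)}{\eps}.
\]
Then $\phi$ is $C^2$ on $(-\eps,\infty)$, and $\phi',\phi''$ are the
corresponding averages of $F',F''$. Averaging \eqref{Q1} and \eqref{Q2} shows
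that $\phi$ satisfies both at every point of $[0,\infty)$. Taking $u=0$ in
\eqref{Q1}, and $z-x=\pm\eps$ in \eqref{Q2} for $F$, we find
\[
\phi\le0\qquad\text{and}\qquad -g(\eps)\le\eps\phi'\le g(-\eps)
\qquad\text{on }[0,\infty).
\]
Hence in \eqref{ito} the term $e^{-rT_n}\phi(X(T_n))$ is nonpositive, the last
two lines are nonnegative, and the stochastic integral has a bounded integrand
and so has mean zero. Therefore $\phi(x)\le C_n(x;U)$. Let $n\to\infty$, using
\eqref{Cn}, and then let $\eps\downarrow0$.
\end{proof}

We now define two controls. Both use the retention rate
\begin{equation}\label{ustar}
u(t)=h\bigl(X(t-)+S\bigr)=\min\Bigl(\frac{X(t-)+S}{y_0},\,1\Bigr),
\end{equation}
and both move the reserve to $B$ as soon as it is at least $b$. The \emph{band
control} $U^{*}$ also moves it to $A$ as soon as it equals $0$. The
\emph{refund-only control} $U^{\circ}$, which we use only when $S=0$, makes no
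calls. These rules apply at time $0$ as well.

Between impulses, $Y=X+S$ solves $dY=h(Y)(\mu\,dt+\sigma\,dW)$. As $h$ is
Lipschitz, this equation has a unique strong solution, which is strong Markov.
The controls are obtained by restarting it after each impulse. Since
$h(Y)=kY$ with the bounded process $k=1/\max(Y,y_0)$, a solution satisfies
\begin{equation}\label{exp}
Y(t)=Y(0)\exp\Bigl(\int_0^t\bigl(\mu k-\tfrac12\sigma^2k^2\bigr)ds
+\int_0^t\sigma k\,dW\Bigr).
\end{equation}
It therefore stays positive if it starts positive, and stays at $0$ if it
starts at $0$.

\begin{theor}\label{main}
Let $\mu,\sigma,r,K^{+},K^{-}>0$ and $0<c^{-}<c^{+}$. For every $x\ge0$,
\[
V(x)=f(x)=-w(x+S).
\]
If $K^{+}\le\Kbar$, the band control $U^{*}$ is optimal. If $K^{+}\ge\Kbar$,
then $S=0$, $V(0)=0$, and the refund-only control $U^{\circ}$ is optimal. In
each case $\tau=\infty$ a.s.\ under the stated control. If $K^{+}\ge\Kbar$ and
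$x>0$, then a.s.\ the reserve never reaches $0$.
\end{theor}

\begin{proof}
Let $U$ be the stated control, or either one if $K^{+}=\Kbar$. By Theorems
\ref{qvi} and \ref{lower}, $f\le V$. We show that $U$ is admissible and that
$C(x;U)=f(x)$. If $U=U^{\circ}$ and $x=0$, the reserve stays at $0$ and the
cost is $0=f(0)$. We set this case aside.

$1^{\circ}$. By construction and \eqref{exp}, $0<X(t)<b$ for all $t\ge0$, and
$X(t-)+S>0$ for all $t>0$. This proves the last two assertions of the theorem.

Each impulse leads to $A$ or $B$. Both points lie in $(0,b)$, so the waiting
time $\eta$ until the next impulse is a.s.\ positive. Let $\theta<1$ be the
larger of the two values of $Ee^{-r\eta}$. The strong Markov property gives
$Ee^{-r\tau_i}\le\theta^{i-1}$. As $|\xi_i|\le\max(x,b)$, condition
\eqref{adm} holds, and $U$ is admissible.

$2^{\circ}$. After a possible impulse at time $0$, the reserve and its left
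limits stay in $(-S,b]$. There $f$ agrees with $-M\psi(\cdot+S)$, which is
$C^2$ on $(-S,\infty)$. The term for an impulse at time $0$ requires no
smoothness, so \eqref{ito} holds with $\phi=f$. Its last two lines vanish by
\eqref{E1}--\eqref{E3}. Its stochastic integrand is bounded, because
$h(y)p(y)$ equals $(y/y_0)^{\gamma}$ near $0$ and is thus bounded on
$(0,\bar b]$. Taking expectations,
\[
|C_n(x;U)-f(x)|\le w(\bar b)\,Ee^{-rT_n}
\le w(\bar b)\bigl(e^{-rn}+\theta^{n-1}\bigr)\longrightarrow0 .
\]
By \eqref{Cn}, $C(x;U)=f(x)$.
\end{proof}

\begin{remar}
The function $w$ does not depend on $K^{+}$, and neither does the cost of a
control without calls. Applying Theorem \ref{main} with $K^{+}\ge\Kbar$
therefore shows that $-w$ is the value function of the problem without calls.
This is the auxiliary result for which \cite{LTY} refers to \cite{CCTZ}.
\end{remar}

\begin{remar}
In the notation of \cite{LTY}, $\tilde x_0=y_0$, $H=-\gamma y_0^{\gamma-1}p$,
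$v=-w$ and $S^{*}=S$. The threshold and the intervention levels are the same
as there. Theorem \ref{qvi} contains their Theorems 3.1 and 3.2, and Theorems
\ref{lower} and \ref{main} correspond to their Theorems 4.1 and 4.2. The
feedback displayed in their Section 4 omits the shift in the numerator of
\eqref{ustar}. This is a misprint, as the minimizer derived in their Section
3.1 includes it.
\end{remar}

\section{Conclusions}

The solution is determined by the function $p$ and two areas. The area
\eqref{M} converts $K^{-}$ into a scale, and the area \eqref{S} converts
$K^{+}$ into a shift. The right to make calls is worth exactly $S$ units of
extra reserve. By \eqref{signs}, $\Kbar=\max_{y\ge0}\,[w(y)-c^{+}y]$, so this
right has positive value precisely when one call, made from an empty reserve
and never repeated, more than pays for its fixed cost.

In \cite{LTY} the case $K^{+}>\Kbar$ is described as one in which the firm
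accepts bankruptcy at zero, and the problem restricted to controls with
$\tau=\infty$ is left open for that case. Accepting ruin at zero is indeed
optimal there, since $V(0)=0$. However, $U^{\circ}$ never reaches zero from a
positive reserve, and from $x=0$ it cedes all risk and stays at zero. The
reason is that the reserve is a geometric Brownian motion near zero, as it is
in the model of \cite{HT}. The optimal controls of Theorem \ref{main} thus
already have $\tau=\infty$. With ruin defined as in \cite{LTY}, by $X(t)<0$,
they also solve the restricted problem, with the same value function, for
every $K^{+}>0$ and every $x\ge0$.

\begin{thebibliography}{99}

\bibitem{AM} Azcue, P., N. Muler. 2005. Optimal reinsurance and dividend
distribution policies in the Cram\'er--Lundberg model, \emph{Mathematical
Finance}, 15(2), 261--308.

\bibitem{CCTZ} Cadenillas, A., T. Choulli, M. Taksar, L. Zhang. 2006.
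Classical and impulse stochastic control for the optimization of the dividend
and risk policies of an insurance firm, \emph{Mathematical Finance}, 16(1),
181--202.

\bibitem{CR} Constantinides, G.M., S.F. Richard. 1978. Existence of optimal
simple policies for discounted-cost inventory and cash management in
continuous time, \emph{Operations Research}, 26(4), 620--636.

\bibitem{DY} Dai, J.G., D. Yao. 2011. Optimal control of Brownian inventory
models with convex inventory cost: discounted cost case, arXiv:1110.6572.

\bibitem{GL} Guan, H., Z. Liang. 2014. Viscosity solution and impulse control
of the diffusion model with reinsurance and fixed transaction costs,
\emph{Insurance: Mathematics and Economics}, 54, 109--122.

\bibitem{HST} Harrison, J.M., T.M. Sellke, A.J. Taylor. 1983. Impulse control
of Brownian motion, \emph{Mathematics of Operations Research}, 8(3), 454--466.

\bibitem{HT} H{\o}jgaard, B., M. Taksar. 1999. Controlling risk exposure and
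dividends payout schemes: insurance company example, \emph{Mathematical
Finance}, 9(2), 153--182.

\bibitem{KMM} Kelbert, M., A.N. Mingachev, H.A. Moreno-Franco. 2026. An
optimal periodic dividend and risk control problem for an insurance company
with fixed transaction costs, arXiv:2612.09710.

\bibitem{LTY} Liu, J., M. Taksar, J. Yuan. 2011. Band control of mutual
proportional reinsurance, arXiv:1112.4458.

\bibitem{LZ} L{\o}kka, A., M. Zervos. 2008. Optimal dividend and issuance of
equity policies in the presence of proportional costs, \emph{Insurance:
Mathematics and Economics}, 42(3), 954--961.

\bibitem{Pa} Paulsen, J. 2008. Optimal dividend payments and reinvestments of
diffusion processes with both fixed and proportional costs, \emph{SIAM Journal
on Control and Optimization}, 47(5), 2201--2226.

\bibitem{PCG} Peng, X., M. Chen, J. Guo. 2012. Optimal dividend and equity
issuance problem with proportional and fixed transaction costs,
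\emph{Insurance: Mathematics and Economics}, 51(3), 576--585.

\bibitem{WXY} Wang, W., Z.Q. Xu, K. Yan. 2026. Optimal reinsurance-dividend
strategy with fixed transaction costs in a regime-switching Brownian risk
model: a viscosity solution to the impulse control problem, arXiv:2609.32686.

\bibitem{YYW} Yao, D., H. Yang, R. Wang. 2016. Optimal dividend and
reinsurance strategies with financing and liquidation value, \emph{ASTIN
Bulletin}, 46(2), 365--399.

\end{thebibliography}
\end{document}
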